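\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{The Overhead of Collecting Coded Coupons\\ Generation by Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random linear network coding is made affordable by grouping the $N$
packets of a file into generations of at most $h$ packets and solving
one generation at a time. If the generations are disjoint and randomly
scheduled, the receiver must wait for the slowest one. We ask how much
of this loss overlaps can remove, on a unicast link with uniformly
random coding vectors over $GF(q)$ and generation-by-generation
decoding. No choice of overlaps and no schedule, even one that is told
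which packets have been decoded, has expected overhead below
$\frac Nh\sum_{i=1}^h(q^i-1)^{-1}$. This is the overhead of disjoint
generations with perfect acknowledgments. For fixed $q$ and
$\log N\ll h\ll\sqrt N/\log N$, we attain it up to a factor $1+o(1)$
with uniformly random scheduling, no feedback, and every packet in at
most two generations. For all $q$ and $C\log N\le h\le N/C$, where $C$
is an absolute constant, the least expected overhead under random
scheduling is $\Omega(N/(qh)+\sqrt N)$ and
$\mathcal{O}(N/(qh)+\sqrt N\log N)$.
\end{abstract}

\section{Introduction}

A server that sends random linear combinations of the $N$ packets of a
file does not need to know what its client already holds, since barely
more than $N$ combinations determine the file. The client, however, has
to solve a dense system in $N$ unknowns. The usual remedy, due to Chou
et al.~\cite{chou}, is to combine packets only within
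\emph{generations} of size $h\ll N$. Maymounkov et al.~\cite{chunked}
showed that feedback can still be avoided by drawing the generation at
random in each transmission. We refer to the number of coded packets
collected in excess of $N$ as the \emph{overhead}.

Li, Soljanin and Spasojevi\'c~\cite{source} analyzed random scheduling
of $n=N/h$ disjoint generations as the problem of collecting $h$ copies
of each of $n$ coupons~\cite{dixie}. Their analysis shows two sources
of overhead. The first is linear dependence: over $GF(q)$, a generation
needs on average $h+\beta(h)$ coded packets, where
\begin{equation}\label{eq:beta}
\beta(h)=\sum_{i=1}^{h}\frac1{q^i-1}.
\end{equation}
The second is the wait for the slowest generation. For
$\log N\ll h\le\sqrt N$ it costs about $\sqrt{2h\log n}$ packets per
generation (see \cite{long} for the collector's problem with growing
$h$). It is by far the larger of the two, and it disappears if the
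receiver acknowledges each generation as soon as it is decoded.

Overlapping generations~\cite{silva,heidarzadeh} reduce the second
cost without feedback, because a decoded generation removes unknowns
from its neighbors. The random annex code of \cite{annex} is of this
kind, and was studied heuristically and by simulation. The work closest
to ours is that of Tang et al.~\cite{expander}, who place the shared
packets on the edges of a random regular graph. They derive an
achievable rate and compare it numerically with the bound obtained by
counting received degrees of freedom, reaching 91 to 97 percent of it
in their line network examples. Gamma codes~\cite{gamma} and BATS
codes~\cite{bats} form the generations from the output of an outer
code. Li, Chan and Blostein~\cite{aware} point out that decoding
generation by generation causes an overhead of its own, and avoid it by
solving the generations jointly. To our knowledge, the least overhead
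that this decoder permits has not been determined, even in order of
magnitude.

In this work, we show that overlaps can replace acknowledgments over a
wide range of generation sizes, and that they cannot do more. With
uniform coding vectors and generation-by-generation decoding, every
family of generations of size at most $h$ has expected overhead at
least $\beta(h)N/h$. For fixed $q$ and
$\log N\ll h\ll\sqrt N/\log N$, we construct a family whose expected
overhead under uniformly random scheduling is $(1+o(1))\beta(h)N/h$.
This is smaller than the overhead of the scheme in \cite{source} by a
factor of order $\sqrt{h\log N}$. We also show that random scheduling
adds at least $c\sqrt N$ to the lower bound when $h$ and $N/h$ are
large. Hence the upper end of our range is optimal up to the logarithm.

The construction builds on two known ideas. One is to release decodable
constraints at just the rate at which the decoder uses them, as in LT
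codes~\cite{lt} and irregular product-like codes~\cite{hager}. The
other is to let decoding travel along a chain, as in spatial
coupling~\cite{coupling}. Sec.~\ref{sec:model} sets up the model.
Sec.~\ref{sec:throughput} gives the lower bounds, the construction and
the resulting throughput. Sec.~\ref{sec:conclusion} lists what remains
open. Logarithms are natural, and all implied constants are absolute.

\section{Coding over Overlapping Generations}\label{sec:model}

\subsection{The Unicast Model}

The information packets are indexed by $[N]=\{1,\dots,N\}$, $N\ge2$. A
\emph{design with generation size $h$} is a finite list
$G_1,\dots,G_n$ of subsets of $[N]$, each with at most $h$ elements,
whose union is $[N]$. The number of generations and their overlaps are
unrestricted.

\paragraph{Encoding}
In each transmission a generation $G_v$ is scheduled. The receiver gets
a linear combination of its packets, together with $v$ and the coding
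vector, which is drawn afresh and uniformly from $GF(q)^{G_v}$.

\paragraph{Decoding}
We use the generation-by-generation decoder of \cite{annex,expander}.
The receiver keeps a set $K$ of recovered packets. Take the coding
vectors received for $G_v$ as the rows of a matrix. The generation is
\emph{decodable} if the columns indexed by $G_v\setminus K$ are
linearly independent, and it is then solved and added to $K$. After
each arrival this is repeated for as long as $K$ grows. A decodable
generation stays decodable when $K$ grows or a row is added, so the
order is immaterial. Let $T_k$ be the number of coded packets received
when $|K|\ge k$ first holds, and let $T=T_N$.

\paragraph{Scheduling}
A \emph{random schedule} draws the generations independently from a
fixed distribution, which need not be uniform. An \emph{acknowledged
schedule} may base each choice on its earlier choices, on all sets $K$
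so far, and on private randomness. It does not see the coding vectors.
Random schedules are a special case.

\paragraph{Computational Complexity}
Solving a generation takes $\mathcal{O}(h^3)$ operations on
coefficients and $\mathcal{O}(h^2)$ operations on packets. For
$h\gg\log N$, the design of Theorem~\ref{thm:upper} below has
$(1+o(1))N/h$ generations. It therefore solves about as many systems as
the disjoint design, and none of them is larger.

\subsection{The Collector's View}

A generation of $h$ packets that has received $X$ coded packets must
get roughly $h-X$ of its information packets from its neighbors. Help
beyond this need is wasted, and so is every coded packet that arrives
after the generation has been solved. The needs fluctuate on the scale
$\sqrt h$ and are unknown when the design is chosen. A good design must
nevertheless give nearly every generation exactly the help it turns out
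to need.

\section{Throughput of Coding over Overlapping Generations}
\label{sec:throughput}

Let $M_u$ be the number of uniform vectors needed to span $GF(q)^u$. It
is a sum of independent geometric variables with success probabilities
$1-q^{-i}$, $i=1,\dots,u$. As in \cite[Eq.~(1)]{source}, its mean is
\[
\mu(u)=\sum_{i=1}^{u}\frac1{1-q^{-i}}=u+\beta(u).
\]
The terms of this sum decrease, so
\begin{equation}\label{eq:concave}
\mu(u)\ge u\,\mu(h)/h\qquad(0\le u\le h).
\end{equation}
We also have $1/q\le\beta(h)\le4/q\le2$, and for integers $i\ge0$,
\begin{equation}\label{eq:tail}
\Pr[M_h>h+i]=1-\prod_{j=i+1}^{i+h}(1-q^{-j})\le2^{-i}.
\end{equation}

\subsection{Lower Bounds for Every Design}

With overlaps, a generation can become decodable through a substitution
as well as through an arrival. One might hope to escape the cost of
linear dependence in this way. The next lemma shows that one cannot.
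Call a coded packet \emph{late} if its generation is already contained
in $K$ when it arrives.

\begin{lemma}\label{lem:wald}
Consider a design with generation size $h$, an acknowledged schedule,
and $k\le N$ with $E[T_k]<\infty$. Let $W$ be the number of late
packets among the first $T_k$. There is a random variable $\Phi$ with
$E[\Phi]=0$ such that
\[
T_k\ge k\,\mu(h)/h+\Phi+W.
\]
If $k=N$, then also $E[\Phi^2]\le4E[T-N]$.
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
For all $q$, $h$ and $k\le N$, every design with generation size $h$
and every acknowledged schedule satisfy $E[T_k]\ge k\mu(h)/h$. In
particular,
\begin{equation}\label{eq:benchmark}
E[T]\ge N+\beta(h)\frac Nh.
\end{equation}
Equality in (\ref{eq:benchmark}) is attained when $h$ divides $N$.
\end{theorem}
\begin{IEEEproof}
Take expectations in Lemma~\ref{lem:wald}. For equality, use $N/h$
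disjoint generations and schedule each one until it is decoded.
\end{IEEEproof}

Without acknowledgments there is a further cost.

\begin{theorem}\label{thm:sqrt}
There are absolute constants $c,C>0$ such that, for all $q$ and
$C\le h\le N/C$, every design with generation size $h$ and every random
schedule satisfy
\[
E[T]\ge N+\beta(h)\frac Nh+c\sqrt N.
\]
\end{theorem}
\begin{IEEEproof}
The proof, given in the Appendix, adapts the idea behind the decision
tree inequality of O'Donnell and Servedio~\cite{odonnell}.
\end{IEEEproof}

\subsection{A Design That Needs No Acknowledgments}\label{sec:design}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $q$ and
$C\log N\le h\le\sqrt N$, some design with generation size $h$ has the
following properties. Every packet lies in at most two generations. The
number of generations is
\[
n=\Bigl(1+\mathcal{O}\bigl(\sqrt{(\log N)/h}\bigr)\Bigr)\frac Nh.
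\]
Under uniform random scheduling, a Poisson number of coded packets with
a suitable mean
\[
t=N+\beta(h)\,n+\mathcal{O}(\sqrt N\log N)
\]
recovers the whole file with probability at least $1-1/N$, and
$E[T]\le t+\mathcal{O}(1)$.
\end{theorem}

We describe the design here and analyze it in the Appendix. Generations
are cells of an interval $(0,L]$, and each shares packets with cells in
a window to its left. Decoding sweeps from left to right. The windows
contain few generations near the two ends, which keeps starting and
stopping cheap. They contain many in the middle, which averages out the
fluctuations. The main point is to change scale without any loss.

\emph{Parameters.}
Let $C_1$ be a large absolute constant, and let $C$ be sufficiently
large in terms of $C_1$. The hypothesis then forces $N$ to be large.
Put $\gamma=1/100$ and
\begin{gather*}
d=C_1\sqrt{h\log N}\le h/18,\qquad \kappa=d/4,\\
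\lambda=\mu(h)-d,\qquad \eta=\bigl\lceil5\sqrt{\log N}\,\bigr\rceil .
\end{gather*}
Let $n$ be the least multiple of $\eta^2$ with
\begin{equation}\label{eq:n}
n(h-d)\ge N+180\,C_1\sqrt N\log N.
\end{equation}
Since $h\le\sqrt N$, we have $n(h-d)=N+\mathcal{O}(\sqrt N\log N)$ and
$n\le2N/h$. Thus $n$ and $t=n\lambda=n(h-d)+n\beta(h)$ have the form
stated in the theorem.

\emph{The need of a generation.}
Let $R=M_h-X$, where $X$ is an independent Poisson variable with mean
$\lambda$. Then $E[R]=d$. Let $\Gamma$ be the time of the $R$th point
of an independent Poisson process of rate one, with $\Gamma=0$ if
$R\le0$. Call $\Gamma$ \emph{typical} if
$|\Gamma/\kappa-4|\le\gamma/2$. Put $Z=\Gamma/\kappa$ in that case and
$Z=4$ otherwise. Finally, let $z=E[Z]$ and $\xi=Z-z$, so that
$E[\xi]=0$, $|\xi|\le\gamma$ and $|z-4|\le\gamma$.

\emph{Levels and cells.}
Write $n/\eta^2=\sum_{i=0}^{r}m_i4^i$ with integers $24\le m_i<120$. To
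do so, take the largest $r$ with $24\sum_{i\le r}4^i\le n/\eta^2$ and
expand the remainder, which is below $96\cdot4^r$, in powers of four.
Let $\ell_1,\dots,\ell_J$ contain each value $\eta2^i$ exactly $m_i$
times, rising by doublings from $\eta$ to $\eta2^r$ and falling by
halvings to $\eta$, with every run of equal values of length at least
$12$. Then $\sum_j\ell_j^2=n$, and
\begin{equation}\label{eq:levels}
L:=\sum_j\ell_j\le50\sqrt n,\qquad
\ell_i\le2\ell_j\ \text{ if }|i-j|\le12.
\end{equation}
Put $b_j=\ell_1+\dots+\ell_j$, with $b_j=0$ for $j\le0$, and
$\ell_0=\ell_{J+1}=0$. \emph{Level} $j$ is the interval
$(b_{j-1},b_j]$. Cut it into $\ell_j^2$ cells of length $1/\ell_j$.
Number all cells from left to right as $I_v=(y_v,y_v+w_v]$,
$v=1,\dots,n$.

\emph{Windows.}
For $1\le j\le J$, let
\[
f_j(x)=\Pr[b_{j-1}+\ell_{j-1}\xi\le x]-\Pr[b_j+\ell_{j+1}\xi\le x].
\]
This function is nonnegative, has integral $\ell_j$, and vanishes
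outside $[b_{j-1}-2\gamma\ell_j,\,b_j+2\gamma\ell_j]$. Independently for
each $v$ in level $j$, draw $\theta_v$ with density $f_j/\ell_j$ and
put $a_v=\theta_v-z\ell_j-\eta$. The window of $v$ is $(a_v,y_v]$. From
$\eta\le\ell_j$ and (\ref{eq:levels}) we get
\begin{equation}\label{eq:window}
b_{j-1}-6\ell_j\le a_v\le b_j-3\ell_j\le b_{j-2}.
\end{equation}

\emph{Packets.}
Independently for each $v$, take a Poisson process $\Pi_v$ of rate
$\kappa w_v$ on its window. Each point of $\Pi_v$ in a cell $I_u$
creates a packet shared by $G_u$ and $G_v$. Each point in $(-\infty,0]$
creates a \emph{null} packet of $G_v$, which is known to be zero. Fill
every generation up to size $h$ with packets of its own. We will see
that, with probability at least $2/3$, no generation overflows and at
least $N$ packets are not null. Declare any surplus null as well, and
delete the null packets.

The two edges of $f_j$ are blurred on the scales of the
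\emph{neighboring} levels. The random need of a generation blurs them
once more, on the scale of its own level. The two sides of each
boundary then fit exactly.

\begin{lemma}\label{lem:flat}
Let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$, independent of
the $\theta_v$. For $v$ in level $j$, let $g_v$ be the density of
$\sigma_v=\theta_v+\ell_j\xi_v$. Then
\begin{equation}\label{eq:flat}
\sum_vw_vg_v(x)=\Pr[\eta\xi\le x]-\Pr[L+\eta\xi\le x].
\end{equation}
Consequently $\sum_vw_vE[\theta_v]=L^2/2$, every $\sigma_v$ is almost
surely at most $L+\gamma\eta$, and
\[
\sum_vw_v\Pr[\sigma_v<s]\ge s-3\gamma\eta\qquad(s\le L+\gamma\eta).
\]
\end{lemma}
\begin{IEEEproof}
Let $B_j=b_j+\ell_j\xi+\ell_{j+1}\xi'$, where $\xi'$ is an independent
copy of $\xi$. Level $j$ contributes to the left side of
(\ref{eq:flat}) the convolution of $f_j$ with the law of $\ell_j\xi'$.
This equals $\Pr[B_{j-1}\le x]-\Pr[B_j\le x]$. The sum over $j$
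telescopes, and $\ell_1=\ell_J=\eta$. The right side of (\ref{eq:flat})
equals $1$ on $[\gamma\eta,L-\gamma\eta)$, vanishes beyond
$L+\gamma\eta$, and has first moment
$\frac12E[(L+\eta\xi)^2-(\eta\xi)^2]=L^2/2$. The other claims follow,
since $E[\sigma_v]=E[\theta_v]$.
\end{IEEEproof}

In the analysis, $\sigma_v-\eta$ is the total length of decoded cells
at which $G_v$ has the help it needs. By Lemma~\ref{lem:flat}, each
unit of decoded length makes one further unit decodable on average. The
head start $\eta$ absorbs the fluctuations.

\subsection{Throughput}

Let $\Delta(N,h,q)$ be the infimum of $E[T]-N$ over all designs with
generation size $h$ and all random schedules.

\begin{corollary}\label{cor:main}
If $h/\log N\to\infty$ and $qh\log N=o(\sqrt N)$, then
\[
\Delta(N,h,q)=(1+o(1))\,\frac Nh\sum_{i=1}^{\infty}\frac1{q^i-1}.
\]
There are also absolute constants $c,C>0$ such that, for all $q$ and
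$C\log N\le h\le N/C$,
\[
c\Bigl(\frac N{qh}+\sqrt N\Bigr)\le\Delta(N,h,q)\le
C\Bigl(\frac N{qh}+\sqrt N\log N\Bigr).
\]
\end{corollary}
\begin{IEEEproof}
Combine Theorems~\ref{thm:lower}, \ref{thm:sqrt} and \ref{thm:upper}
with $1/q\le\beta(h)\le4/q$. For $h>\sqrt N$, use the design with
generation size $\lfloor\sqrt N\rfloor$.
\end{IEEEproof}

For $q=2$ the sum is $1.6066\ldots$. In the first range of
Corollary~\ref{cor:main}, the best binary design thus spends about
$1.61$ extra packets per generation, against about $\sqrt{2h\log n}$
for the disjoint design. The second part shows that increasing $h$
beyond $\max\{C\log N,\sqrt N/q\}$ gains at most a logarithmic factor,
until a generation holds a constant fraction of the file.

It is also common to fix $h$, let $N$ grow, and leave a small fraction
of the packets to a precode~\cite{chunked,expander}. The same constant
appears there.

\begin{corollary}\label{cor:fixed}
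Fix $q$ and a sufficiently large $h$. Let $N\to\infty$ through
multiples of $h^4$, and let $k=(1-h^{-3})N$. For all large $N$, the
infimum of $E[T_k]/N$ over designs with generation size $h$ and random
schedules is
\[
1+\frac{\beta(h)}h+\mathcal{O}\Bigl(\frac{\sqrt{\log h}}{h^{3/2}}\Bigr).
\]
\end{corollary}
\begin{IEEEproof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, split
the file into blocks of $h^4$ packets. Use in each block the same
design from Theorem~\ref{thm:upper}, with its mean $t$, and schedule
all generations uniformly. In a round of Poisson length with mean
$tN/h^4$, the blocks fail independently, each with probability at most
$h^{-4}$. By the law of large numbers, the round recovers $k$ packets
with probability tending to one. Wald's identity for independent rounds
gives $E[T_k]\le(1+o(1))\,tN/h^4$.
\end{IEEEproof}

\begin{remark}
The lower bounds concern uniform coding vectors and a decoder that
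solves whole generations. They do not cover systematic transmissions,
the release of single packets from unsolved generations, or joint
elimination as in \cite{aware}. The constants in
Theorem~\ref{thm:upper} are large, and it makes no prediction for sizes
such as $h=32$. Theorem~\ref{thm:lower} holds for all parameters.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

Under generation-by-generation decoding on a unicast link, the two
costs seen in \cite{source} behave very differently. The cost of linear
dependence among uniform coding vectors cannot be reduced by overlaps
or acknowledgments. The wait for the slowest generation can be made
negligible beside it by overlaps alone, when $q$ is fixed and
$\log N\ll h\ll\sqrt N/\log N$.

We have not closed the gap between $\sqrt N$ and $\sqrt N\log N$ in
Corollary~\ref{cor:main}. It also remains to find out how close to
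(\ref{eq:benchmark}) a random schedule can come at practical sizes, and
what happens when intermediate nodes recode.

\appendix

\subsection*{Proof of Lemma~\ref{lem:wald}}

We break the run into elementary steps. Generation $v$ holds a matrix
with $x_v$ rows and with columns indexed by a set $U_v$. Initially
$x_v=0$ and $U_v=G_v$. Let $u_v=|U_v|$, and let $\nu_v$ be the
dimension of the kernel of this matrix in $GF(q)^{U_v}$. The generation
is \emph{open} while $\nu_v>0$. When $\nu_v=0$ it \emph{closes}: its
state is frozen and $G_v$ is added to $K$.

A step either receives a coded packet or removes one element of $K$
from the set $U_v$ of one open generation. After each arrival we
perform removals, always the first available one in a fixed order,
until none is left. This reproduces the decoder. An arrival adds a row
if its generation is open, and is late otherwise.

Let the history consist of the private randomness of the schedule, the
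steps taken, and the resulting values $\nu_v$. It determines which step
comes next. Given the history, the kernel of an open generation $v$ is
uniform among the subspaces of dimension $\nu_v$ (a similar symmetry is
used in \cite[Lemma~1]{expander}). Indeed, apply an invertible linear
map to the $U_v$-coordinates of all coding vectors of $v$. This
preserves their law. It also preserves the history, because every
earlier column set of $v$ contains $U_v$. Such maps act transitively on
the subspaces of a given dimension.

Consider a step at an open generation in state $(x,u,\nu)$. It
intersects the kernel with the zero set of a linear form, so $\nu$
either drops by one or stays the same. Let $\pi$ be the conditional
probability of a drop. For an arrival, $\pi=1-q^{-\nu}$. For a removal,
there is no drop exactly when the kernel lies in a given coordinate
hyperplane, so
\[
\pi=1-\frac{q^{u-\nu}-1}{q^u-1}=\frac{1-q^{-\nu}}{1-q^{-u}}.
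\]
In both cases the quantity
\[
\Phi=\sum_v\bigl[x_v+\mu(\nu_v)-\mu(u_v)\bigr]
\]
changes by $(\pi-\mathbf{1}_{\rm drop})/(1-q^{-\nu})$. Late packets do
not change it. Thus $\Phi$ is a martingale that starts at zero and has
increments bounded by $2$.

Stop after the removals that follow arrival $T_k$. The number of steps
is at most $T_k+nh$, which has finite mean, so $E[\Phi]=0$. At this
moment
\[
T_k=W+\sum_vx_v=W+\Phi+\sum_v\bigl[\mu(u_v)-\mu(\nu_v)\bigr].
\]
In the last sum, open generations contribute nonnegative terms. A
closed generation contributes $\mu(u_v)\ge u_v\mu(h)/h$, by
(\ref{eq:concave}). Each recovered packet belongs to the frozen set
$U_v$ of the generation that first recovered it. So the $u_v$ of the
closed generations add up to at least $k$, and the inequality follows.

The conditional variance of a step at an open generation is at most
$4(1-\pi)$. Hence $E[\Phi^2]$ is at most four times the expected number
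of such steps without a drop. Their number is $\sum_v(x_v-u_v+\nu_v)$.
For $k=N$, all generations end up closed and $\sum_vu_v\ge N$, so this
number is at most $T-N$.\hfill\IEEEQED

\subsection*{Proof of Theorem~\ref{thm:sqrt}}

Suppose that no such constants exist. Then there is a sequence of
fields, designs and random schedules with $h\to\infty$, $h/N\to0$ and
$E[T]-t=o(\sqrt N)$, where now $t=N\mu(h)/h=(1+o(1))N$. Apply
Lemma~\ref{lem:wald} to the whole file. The variable $T-t-\Phi$ is at
least $W\ge0$ and has mean $o(\sqrt N)$, while $E[\Phi^2]=o(N)$. Hence
\begin{equation}\label{eq:small}
E|T-t|=o(\sqrt N),\qquad E[W]=o(\sqrt N).
\end{equation}
Fix $\varepsilon=2^{-8}$ and put $k=\lceil\varepsilon N\rceil$. Let $S$
be Poisson with mean $t$, independent of the packet stream, and let
$\chi$ be the indicator of $S\ge T_k$. We estimate $\Cov(\chi,S)$ in two
incompatible ways.

\emph{Step 1: the covariance is large.}
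For $K\subseteq[N]$, let $\rho(K)$ be the probability that the
scheduled generation is contained in $K$. Let $K^*$ be the recovered
set at time $T_k$, and put $\delta=2^{-4/\varepsilon}$. At least
$\varepsilon N$ of the first $T_k$ coded packets come from generations
contained in $K^*$. A union bound over the set and over the positions
of these packets gives
\[
\Pr[T\le2N,\ \rho(K^*)<\delta]\le2^N2^{2N}\delta^{\varepsilon N}=2^{-N}.
\]
With (\ref{eq:small}), this shows that $\rho(K^*)\ge\delta$ with
probability $1-o(1)$. Each arrival after $T_k$ is late with conditional
probability at least $\rho(K^*)$. Therefore
\[
\delta\,E\bigl[T-T_k;\ \rho(K^*)\ge\delta\bigr]\le E[W]=o(\sqrt N).
\]
It follows that $(T_k-t)/\sqrt t\to0$ in probability. By the central
limit theorem, $\chi$ differs from the indicator of $S\ge t$ with
probability $o(1)$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:large}
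\frac{\Cov(\chi,S)}{\sqrt t}=\frac{E[(S-t)_+]}{\sqrt t}+o(1)
\to\frac1{\sqrt{2\pi}}>0.39.
\end{equation}

\emph{Step 2: a procedure that computes $\chi$.}
Let $\omega_v$ be the list of coding vectors of $G_v$ among the first
$S$ packets, and let $X_v$ be its length. The $\omega_v$ are
independent, and $X_v$ is Poisson with mean $\lambda_v$, where
$\sum_v\lambda_v=t$. Start from $K=\emptyset$. While $|K|<k$, test the
generations not contained in $K$ for decodability, in order of index.
At the first positive answer, add the generation to $K$, record it in a
set $\mathcal{A}$, and start again. Stop also if all answers are
negative.

The sequence $\mathcal{F}$ of answers determines $\chi$. Each answer
concerns a single $\omega_v$, so the $\omega_v$ remain independent given
$\mathcal{F}$. By the law of total variance,
\begin{equation}\label{eq:split}
\Var E[S\mid\mathcal{F}]=\sum_v\Var E[X_v\mid\mathcal{F}].
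\end{equation}
The final set has $|K|\le k+h$. The first $T$ coding vectors span
$GF(q)^N$, so at least $N-|K|$ of them come from generations outside
$\mathcal{A}$. Thus $\sum_{v\in\mathcal{A}}X_v\le\max(S,T)-N+k+h$, and
\begin{equation}\label{eq:seen}
E\sum_{v\in\mathcal{A}}X_v\le(\varepsilon+o(1))\,t.
\end{equation}

\emph{Step 3: the covariance is small.}
Let $X$ be Poisson with mean $\lambda>0$. For $g\ge0$,
\[
E\Bigl[\frac{g(X)}X;X\ge1\Bigr]\le2E\frac{g(X)}{X+1}
=\frac2\lambda E[g(X-1);X\ge1].
\]
For $g=1$ this is at most $2/\lambda$. For $g(x)=(x-\lambda)^4$ it is
at most $14\lambda$, because the last expectation equals
$3\lambda^2+3\lambda+1-(1+\lambda)^4e^{-\lambda}$ and
$(1+\lambda)^4e^{-\lambda}\ge(1+4\lambda)(1-\lambda)$. Since
$\sqrt{14}+\sqrt2<6$, the Cauchy--Schwarz inequality shows that every
event $D$ on which $X\ge1$ satisfies
\begin{equation}\label{eq:poisson}
E[(X-\lambda)^2;D]+\lambda\Pr[D]\le6\sqrt{\lambda E[X;D]}.
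\end{equation}

Fix $v$ with $\lambda_v>0$, condition on all $\omega_u$ with $u\ne v$,
and let $D$ be the event $v\in\mathcal{A}$. On $D$ we have $X_v\ge1$.
Outside $D$, all answers about $v$ are negative, so $\mathcal{F}$ takes
a single value there. Under this conditioning, the variance of
$E[X_v\mid\mathcal{F}]$ is therefore at most
\[
E[(X_v-\lambda_v)^2;D]+\frac{\Cov(X_v,\mathbf{1}_D)^2}{1-\Pr[D]},
\]
where the second term is absent if $\Pr[D]=1$. That term is at most
$\lambda_v\Pr[D]$, so (\ref{eq:poisson}) applies. Removing the
conditioning by Jensen's inequality, we obtain
\[
\Var E[X_v\mid\mathcal{F}]\le6\sqrt{\lambda_vE[X_v;\,v\in\mathcal{A}]}.
\]
By (\ref{eq:split}), (\ref{eq:seen}) and Cauchy--Schwarz,
$\Var E[S\mid\mathcal{F}]\le(6\sqrt\varepsilon+o(1))\,t$. As
$\Var\chi\le1/4$,
\[
\frac{\Cov(\chi,S)}{\sqrt t}
=\frac{\Cov(\chi,E[S\mid\mathcal{F}])}{\sqrt t}
\le\frac{\sqrt6}8+o(1).
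\]
Since $\sqrt6/8<0.31$, this contradicts (\ref{eq:large}).
\hfill\IEEEQED

\subsection*{Proof of Theorem~\ref{thm:upper}}

We use the notation of Sec.~\ref{sec:design}.

\emph{Step 1: $\Gamma$ is almost always typical.}
We have $R-d=(M_h-\mu(h))-(X-\lambda)$ and $\kappa\gamma/2=d/800$. So
$\Gamma$ is typical if each of $|M_h-\mu(h)|$, $|X-\lambda|$ and
$|\Gamma-R|$ is at most $d/2400$. The first condition fails with
probability at most $2^{1-d/2400}$, by (\ref{eq:tail}) and
$M_h\ge\mu(h)-2$. By Chernoff's bounds, the second fails with
probability at most $2e^{-c'd^2/h}$, and the third, given the first
two, with probability at most $2e^{-c'd}$. Here $c'>0$ is absolute.
Since $d\ge d^2/h=C_1^2\log N$, a large $C_1$ gives
\begin{equation}\label{eq:typical}
\Pr[\Gamma\text{ is not typical}]\le N^{-4}.
\end{equation}
Next, $E[\Gamma]=d+E[-R;R<0]$. If $R<0$, then $\Gamma$ is not typical
and $-R\le X$. As $E[X^2]\le4h^2$, Cauchy--Schwarz gives
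$E[\Gamma]\le d+2hN^{-2}$. Hence
\begin{equation}\label{eq:z}
\kappa z\le E[\Gamma]+dN^{-4}\le d+1/N.
\end{equation}

\emph{Step 2: no generation overflows.}
Condition on all $\theta_u$, and let $v$ be in level $j$. By
(\ref{eq:window}), $|\Pi_v|$ has mean at most $7\kappa$. By
(\ref{eq:levels}) and (\ref{eq:window}), only windows from levels
$j,\dots,j+12$ can meet $I_v$. These levels have total length at most
$26\ell_j$, so on average they put at most $26\kappa$ points in $I_v$.
The number of shared and null packets of $G_v$ is thus Poisson with
mean at most $33\kappa\le h/2$. It exceeds $h$ with probability at most
$e^{-h/6}\le N^{-4}$.

\emph{Step 3: there are enough packets.}
If no generation overflows, the number of packets that are not null is
$nh-\sum_v|\Pi_v|$. We have $\sum_vw_vy_v\le\int_0^Lx\,dx=L^2/2$. By
Lemma~\ref{lem:flat}, (\ref{eq:levels}) and (\ref{eq:z}),
\begin{align*}
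E\sum_v|\Pi_v|
&=\kappa\sum_vw_v\bigl(y_v-E[\theta_v]\bigr)+\kappa zn+\kappa\eta L\\
&\le dn+1+50\kappa\eta\sqrt n.
\end{align*}
The $|\Pi_v|$ are independent, with variances at most
$7\kappa+49\kappa^2\le4d^2$. By Chebyshev's inequality, with
probability at least $3/4$,
\[
\sum_v|\Pi_v|\le dn+20\,d\eta\sqrt n\le dn+180\,C_1\sqrt N\log N,
\]
where we used $n\le2N/h$ and $\eta\le6\sqrt{\log N}$. By (\ref{eq:n}),
at least $N$ packets are then not null.

\emph{Step 4: from ranks to thresholds.}
Let $R_1,\dots,R_n$ be independent copies of $R$, independent of the
design. In the \emph{threshold process}, $v$ becomes active once its
null packets and the packets it shares with active generations number
at least $R_v$ in total. This process is defined whether or not a
generation overflows.

Fix a design without overflow. Keep the null packets as packets known
from the start, so that every generation has size exactly $h$. Suppose
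the generations receive independent Poisson numbers $X_v$ of coded
packets, each with mean $\lambda$. We claim that the decoder succeeds
with at least the probability that the threshold process activates all
generations.

Condition on the $X_v$. Take independent $Y_v\in\{0,\dots,h\}$ with
$\Pr[Y_v\ge u]=\Pr[M_u\le X_v]$, which is the probability that $u$
given columns of the matrix of $G_v$ are independent. Run the decoder
by testing unsolved generations according to a fixed rule. The
successive tests of one generation involve shrinking column sets $U$.
The events that these tests succeed are nested, and so are the events
$Y_v\ge|U|$, which have the same probabilities. Different generations
are independent. Hence every sequence of answers keeps its probability
if each test is replaced by the test $Y_v\ge|U|$.

The representation by geometric variables shows that $M_u-u$ is
stochastically at most $M_h-h$. Therefore
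$\Pr[Y_v\ge u]\ge\Pr[h-(M_h-X_v)\ge u]$ for $0\le u\le h$, and we can
couple so that $Y_v\ge\min(h,h-R_v)$. The test $Y_v\ge|U|$ then
succeeds whenever the number $h-|U|$ of known packets is at least
$R_v$. This proves the claim.

\emph{Step 5: from thresholds to exposures.}
We now average over the $\Pi_v$, using Sellke's
construction~\cite{sellke} (see \cite{bootstrap} for a related
treatment of bootstrap percolation). Condition on all $\theta_v$. The
numbers of packets shared by the pairs $u<v$, and the numbers of null
packets, are independent Poisson variables with respective means
\[
c_{uv}=c_{vu}=\kappa w_v\,|I_u\cap(a_v,\infty)|,\qquad
c_{0v}=\kappa w_v(-a_v)_+.
\]
Handle the active generations one at a time, lowest index first. When
$u$ is handled, reveal only how many packets it shares with each
generation that is still inactive. None of these numbers has been
revealed before.

We may therefore generate them as follows. Give each $v$ an independent
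Poisson process of rate one. Read its number of null packets from the
first $c_{0v}$ time units. When $u$ is handled and $v$ is inactive,
read the number of packets they share from the next $c_{uv}$ time
units. Let $\Gamma_v$ be the time of the $R_v$th point, or zero if
$R_v\le0$. Then $v$ becomes active as soon as the set $A$ of handled
generations satisfies
\[
e_v(A):=c_{0v}+\sum_{u\in A}c_{uv}\ge\Gamma_v.
\]
The $\Gamma_v$ are independent copies of $\Gamma$, independent of the
$\theta_v$, and $e_v$ is increasing in $A$. So it is enough to exhibit
an order in which every $v$ meets this condition with $A$ the set of
its predecessors. The order may depend on all $\Gamma_v$ and
$\theta_v$.

\emph{Step 6: the decoding order.}
Define $\xi_v$ from $\Gamma_v$ as $\xi$ was defined from $\Gamma$, and
let $\sigma_v$ be as in Lemma~\ref{lem:flat}. The $\sigma_v$ are
independent and almost surely distinct. Put
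$A_v=\{u:\sigma_u<\sigma_v\}$ and $w(A_v)=\sum_{u\in A_v}w_u$. Let $v$
be in level $j$. If $\Gamma_v$ is typical, then
\begin{equation}\label{eq:need}
\Gamma_v=\kappa(z+\xi_v)=\kappa w_v(\sigma_v-\eta-a_v).
\end{equation}

The point $\sigma_v$ is within $3\gamma\ell_j$ of level $j$. It is
therefore strictly between the midpoints of levels $j-1$ and $j+1$,
where these exist. It follows that $A_v$ contains all generations of
levels at most $j-2$, and none of levels at least $j+2$. By
(\ref{eq:window}), the former contribute to $e_v(A_v)$, together with
$c_{0v}$, exactly $\kappa w_v(b_{j-2}-a_v)$. Now let $u\ne v$ be in
level $j-1$, $j$ or $j+1$. Again by (\ref{eq:window}), the window of
the later of $u$ and $v$ contains the whole cell of the earlier, so
$c_{uv}=\kappa w_uw_v$. Adding up,
\begin{equation}\label{eq:supply}
e_v(A_v)=\kappa w_v\bigl(w(A_v)-a_v\bigr).
\end{equation}

By (\ref{eq:need}) and (\ref{eq:supply}), it remains to check that
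$w(A_v)\ge\sigma_v-\eta$. Condition on $\sigma_v=s$. By
Lemma~\ref{lem:flat}, $w(A_v)$ has mean at least
$s-3\gamma\eta-w_v\ge s-\eta/2$. It is a sum of independent terms, of
which only those from levels $j-1$, $j$ and $j+1$ are not constant.
Within each level, $\sum_uw_u^2=1$. Hoeffding's inequality gives
\[
\Pr[w(A_v)<\sigma_v-\eta]\le e^{-2(\eta/2)^2/3}\le N^{-4}.
\]
Together with (\ref{eq:typical}), this shows that the threshold process
on the random design fails with probability at most
$2nN^{-4}\le N^{-3}$.

\emph{Step 7: fixing the design.}
By Markov's inequality, the failure probability given the design
exceeds $1/N$ with probability at most $N^{-2}$. By Steps 2 and 3, the
following therefore hold together with probability at least $2/3$: no
generation overflows, at least $N$ packets are not null, and the
threshold process on the design fails with probability at most $1/N$.
Fix such a design. Declaring the surplus packets null can only help the
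decoder, and deleting null packets leaves the coding vectors uniform.

Under uniform scheduling, a Poisson number of coded packets with mean
$t=n\lambda$ gives the generations independent Poisson numbers with
mean $\lambda$. By Step 4, these recover the file with probability at
least $1-1/N$. Finally, cut the packet stream into independent rounds
of this kind. Decoding is complete by the end of the first round that
succeeds on its own. Wald's identity and $t\le2N$ give
$E[T]\le t/(1-1/N)=t+\mathcal{O}(1)$.\hfill\IEEEQED

\end{document}
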